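\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\ny}{\tilde y}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\supp}{supp}

\title{How Many Outputs?\\ Convex Calibration with Multiple Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

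\begin{document}
\maketitle

\begin{abstract}
A discrete loss is usually learned by fitting several real-valued outputs with a convex surrogate. The known general bounds on the number of outputs needed for calibration can be far apart. We determine this number, up to a factor of two and an additive one, when each instance carries sufficiently many independent and possibly noisy labels. Let $\mu$ be the dimension of the Pareto frontier of the loss. No treatment of any number of labels works with fewer than $\mu$ outputs, and some losses need $2\mu$. Conversely, finitely many labels give exact calibration with $2\mu+1$ outputs. This holds for every loss when class probabilities are bounded away from zero, and for almost every loss on the whole simplex. Our surrogate uses the labels twice: aggregated to select a shortlist of predictions, and separated to compare the shortlisted predictions without bias. Separation alone can need $\Omega(\log M)$ outputs for $M$ classes even when $\mu=1$.
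\end{abstract}

\section{Introduction}

Many learning tasks, such as ranking, hierarchical classification and classification with abstention, are evaluated by a finite loss matrix. The learner typically fits $d$ real-valued outputs with a convex surrogate and decodes them into a prediction. The surrogate is called calibrated if minimizing it leads to optimal predictions. Ramaswamy and Agarwal \cite{RA} named the least possible $d$ the convex calibration dimension. They bounded it from above by the affine dimension of the loss matrix and from below by a local geometric quantity, and left its characterization open.

In crowdsourced data, an instance often has several labels. Casalaina-Martin et al.\ \cite{CM} showed that a loss which sees several observations can need far fewer outputs, and asked how the dimension falls as observations are added. Their lower bounds for multiple observations concern a single output. To our knowledge, the following question has remained open for general finite losses:
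\[
\textbf{Given many labels per instance, how many outputs does a convex calibrated surrogate need?}
\]

Our approach comes from Wei et al.\ \cite{Wei}, who compare generalization bounds for two treatments of multiple labels. Aggregating the labels produces one label that is rarely wrong. Separating them, that is, averaging the loss over the individual labels, retains their distribution, so backward correction makes the risk estimate exactly unbiased. We give these two properties different jobs in one surrogate. Our results are as follows.
\begin{itemize}
\item Suppose that the loss vectors of the $\gamma$-optimal predictions always span an affine space of dimension at most $n$. Then $2n+1$ outputs suffice for exact calibration, under any known invertible noise matrix (Theorem~\ref{thm:upper}). The number of labels needed is polynomial in $n$, $1/\gamma$ and a noise constant, and logarithmic in the number of possible predictions.
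\item The lower bound of \cite{RA}, which we identify with the Pareto dimension $\mu$, holds for every treatment of any number of labels (Theorem~\ref{thm:lower}). Hence the answer lies between $\mu$ and $2\mu+1$, apart from degenerate ties on the boundary of the simplex (Corollary~\ref{cor:main}). The factor two cannot be improved (Theorem~\ref{thm:sharp}).
\item No such statement holds for one label, or for label separation alone. There are $M$-class losses with $\mu=1$ for which these need $(\frac12-o(1))\log_2M$ outputs, while our surrogate uses three (Theorem~\ref{thm:sep}).
\end{itemize}

\subsection{Related Works}

\paragraph{Dimension of convex surrogates}
The lower bound of \cite{RA} gives $M-1$ for the 0-1 loss, and quadratic bounds for pairwise disagreement and mean average precision. Zhang recently found the order of the dimension for the multi-label $F_1$ and Jaccard losses \cite{Z1,Z2}. Finocchiaro et al.\ studied the dimension of polyhedral embeddings \cite{FFW20}. They also strengthened the bound of \cite{RA} by finding affine subspaces inside decision regions \cite{FFW21}, and our proof of Theorem~\ref{thm:sep} starts from their method. Surrogates far below the affine dimension are known for particular losses, such as the abstain loss \cite{RTA}. All of these works use one label per instance.

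\paragraph{Learning with multiple labels}
Duchi et al.\ \cite{DMJ} obtain consistent ranking by aggregating a number of preferences that tends to infinity. Cheng and Duchi \cite{CD} prove a general result of this kind for majority vote. Their general guarantee has an error term at a fixed number of labels unless a strong margin condition holds, and they obtain exact consistency with finitely many labels for a particular ranking loss. We need exact calibration for general losses at a fixed number of labels, including arbitrarily close to ties. Backward correction is due to \cite{Nat,Pat}.

\paragraph{Borrowed techniques}
Letting one output select the statistic that another output estimates resembles conditional elicitation \cite{EKT}. Lemma~\ref{lem:code} is a general position argument of the kind used in dimension theory \cite{HW}. Our topological bounds use the Borsuk--Ulam theorem and a sphere modeled on the proof of the van Kampen--Flores theorem \cite{Mat}. Theorem~\ref{thm:sep} uses the random tournaments of Erd\H{o}s \cite{Erd} and maximum-volume bases \cite{AK}.

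\section{Formulation}

There are $M$ classes and $m\ge2$ possible predictions, which we call actions. Action $t\in[m]$ has a loss vector $\ell_t\in[0,1]^M$. Let $\Delta$ be the probability simplex in $\R^M$, and let $\Delta_\eta:=\{p\in\Delta:\min_yp_y\ge\eta\}$. For $q\in\R^M$ and $s\ge0$, define
\[
\reg_t(q):=\ip{\ell_t}{q}-\min_{t'}\ip{\ell_{t'}}{q},\qquad
\opt(q):=\{t:\reg_t(q)=0\},\qquad
F_s(q):=\aff\{\ell_t:\reg_t(q)\le s\}.
\]

Calibration is a condition on one instance at a time, so we fix an instance and denote its class probabilities by $p\in\Delta$. Each of $K$ annotators independently draws a class from $p$ and reports it through a row-stochastic noise matrix $T$. The labels $\ny_1,\dots,\ny_K$ are therefore i.i.d.\ with law $T^\top p$. The case $T=I$ is the model of \cite{CM,CD}. Independence given the instance matters here. If all annotators corrupted one shared draw from $p$, every risk would be linear in $p$, and $K$ labels could do no better than one clean label.

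\subsection{Surrogates with Multiple Labels}

\begin{definition}[Calibration with $K$ Labels]
A convex surrogate with $d$ outputs is a function $\psi:\cC\times[M]^K\to[0,\infty)$ that is convex in its first argument, where $\cC\subseteq\R^d$ is convex and nonempty. Write
\[
R(z,p):=\E\,\psi(z;\ny_1,\dots,\ny_K),\qquad R^*(p):=\inf_{z\in\cC}R(z,p).
\]
The surrogate is \emph{calibrated} on $\cP\subseteq\Delta$ if there is a decoder $\pred:\cC\to[m]$ such that
\[
\inf\{R(z,p):\pred(z)\notin\opt(p)\}>R^*(p)\qquad\text{for all }p\in\cP.
\]
We denote by $d_K(\cP)$ the least $d$ for which such a surrogate exists.
\end{definition}

For $T=I$, the number $d_1(\Delta)$ is the convex calibration dimension of \cite{RA}. The definition covers label aggregation, where $\psi$ depends on the labels through some vote. It also covers label separation, where
\begin{equation}\label{eq:sep}
\psi(z;\ny_1,\dots,\ny_K)=\frac1K\sum_{k=1}^K\varphi(z,\ny_k)
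\end{equation}
for a nonnegative $\varphi$ that is convex in $z$.

\subsection{Pareto Dimension}

\begin{definition}[Pareto Dimension]
Let
\[
\mu:=\max\{\dim F_0(p):p\in\Delta,\ p_y>0\text{ for all }y\},\qquad
\bar\mu:=\max\{\dim F_0(p):p\in\Delta\}.
\]
\end{definition}

Thus $\mu$ is the dimension of the Pareto frontier of $\conv\{\ell_1,\dots,\ell_m\}$. We assume $\mu\ge1$, since otherwise one action is always optimal. The next lemma relates $\mu$ to $\bar\mu$ and to the known lower bound.

\begin{lemma}\label{lem:facts}
\begin{enumerate}
\item[(a)] For $p\in\Delta$ and $t\in\opt(p)$, let $V_t(p)$ be the space of directions $x$ such that $p\pm\varepsilon x$ lie in $\{q\in\Delta:t\in\opt(q)\}$ for all small $\varepsilon$. The largest value of $|\supp p|-\dim V_t(p)-1$, which is the lower bound of \cite{RA}, equals $\mu$.
\item[(b)] We have $\bar\mu=\mu$ for Lebesgue-almost every loss matrix.
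\item[(c)] If $\cP$ is compact and $\dim F_0(p)\le n$ on $\cP$, then there is $\gamma>0$ such that
\begin{equation}\label{eq:cond}
\dim F_\gamma(p)\le n\qquad\text{for all }p\in\cP.
\end{equation}
\end{enumerate}
\end{lemma}

Condition~\eqref{eq:cond} allows ties and near-ties between actions. It only limits the dimension that they span.

\section{Dimension Analyses with Combined Treatments}\label{sec:upper}

In this section, $T$ is invertible and $\cP\subseteq\Delta$ is a nonempty compact set satisfying \eqref{eq:cond} for some $n\ge1$ and $\gamma>0$. Let $b_y\in\R^M$ be row $y$ of $T^{-1}$, and let $L_T:=\max_y\|b_y\|_1$. Then $\E\,b_{\ny_k}=p$, and $\ip{\ell_t}{b_y}$ is the backward corrected loss of action $t$ on label $y$. Our surrogate has outputs $u\in\R^{n+1}$ and $v\in\R^n$. We fit $u$ to an aggregated label and $v$ to the separate labels.

\subsection{Label Aggregation}

Let $\cF$ be the finite set of affine spaces of dimension at most $n$ that are spanned by loss vectors. A \emph{chain} is a nonempty subset $c\subseteq\cF$ that is totally ordered by inclusion, and $\min c$ is its least element. By \eqref{eq:cond}, each $p\in\cP$ has a chain
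\[
c(p):=\{F_s(p):0\le s\le\gamma\}.
\]

The aggregated label is an element of $\cF$. We admit actions in order of their empirical regret, and stop when their affine hull stops growing. Formally, set
\[
\hat p:=\frac1K\sum_{k=1}^K b_{\ny_k},\qquad \beta:=\frac{\gamma}{2n+3},\qquad \hat F_i:=F_{2i\beta}(\hat p).
\]
Define $F^\bullet:=\hat F_i$ for the least $i\in\{0,\dots,n\}$ with $\hat F_i=\hat F_{i+1}\in\cF$. If there is no such $i$, let $F^\bullet:=\{\ell_1\}$. This label need not concentrate on one value, but it concentrates on one chain.

\begin{lemma}[Aggregated label]\label{lem:vote}
For every $p\in\cP$, we have $F^\bullet\in c(p)$ with probability at least $1-2m\exp\big(-K\beta^2/(8L_T^2)\big)$.
\end{lemma}

We encode each $F\in\cF$ by a point $z_F\in\R^{n+1}$. For an action $t$, define the compact set
\[
U_t:=\bigcup_{\text{chains }c:\ \ell_t\in\min c}\conv\{z_F:F\in c\}.
\]
By Lemma~\ref{lem:vote}, the mean of $z_{F^\bullet}$ is close to $U_t$ whenever $t$ is optimal. We choose the code so that the actions passing this test span only $n$ dimensions. Here $\dist_\infty$ denotes distance in the maximum norm.

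\begin{lemma}[Label code]\label{lem:code}
There are an integer $B\ge1$, a number $\delta\in(0,1]$ with $\log(B/\delta)=O(n^4\log m)$, and points $z_F\in\{0,\dots,B\}^{n+1}$ such that
\[
\dim\aff\{\ell_t:\dist_\infty(u,U_t)<\delta\}\le n\qquad\text{for all }u\in\R^{n+1}.
\]
\end{lemma}

\subsection{Label Separation}

Fix this code. Choose smooth functions $\chi_t:\R^{n+1}\to[0,1]$ that equal $1$ where $\dist_\infty(u,U_t)\le\delta/2$ and vanish where $\dist_\infty(u,U_t)\ge\delta$. The \emph{shortlist} at $u$ is $A(u):=\{t:\chi_t(u)>0\}$. By Lemma~\ref{lem:code}, the space
\[
W(u):=\operatorname{span}\{\ell_s-\ell_t:s,t\in A(u)\}
\]
has dimension at most $n$. Only finitely many such spaces occur, so a generic matrix $G\in\R^{n\times M}$ is injective on each of them. Fix such a $G$, and define the smooth, compactly supported matrix functions
\[
H(u):=\sum_{s,t}\chi_s(u)\chi_t(u)(\ell_s-\ell_t)(\ell_s-\ell_t)^\top,\qquad \Phi(u):=GH(u).
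\]
The $n$ numbers $\Phi(u)p$ determine all risk differences within the shortlist. They are linear in $p$, so each separate label estimates them without bias.

Take $B'>\sup_{u,\,p\in\Delta}\|\Phi(u)p\|_\infty$ and $\cC:=[-1,B+1]^{n+1}\times[-B',B']^n$. For a weight $\Lambda>0$, our surrogate is
\begin{equation}\label{eq:loss}
\psi\big((u,v);\ny_1,\dots,\ny_K\big):=
\underbrace{\Lambda\,\|u-z_{F^\bullet}\|_2^2}_{\text{Aggregation}}
+\underbrace{\frac1K\sum_{k=1}^K\|v-\Phi(u)b_{\ny_k}\|_2^2}_{\text{Separation}}.
\end{equation}

\begin{theorem}\label{thm:upper}
There is an absolute constant $c_0$ such that the following holds whenever
\begin{equation}\label{eq:K}
K\ge c_0\,\frac{n^6L_T^2\log m}{\gamma^2}.
\end{equation}
For all sufficiently large $\Lambda$, the surrogate \eqref{eq:loss} is smooth and strongly convex on $\cC$ for every tuple of labels, and is calibrated on $\cP$. In particular, $d_K(\cP)\le2n+1$.
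\end{theorem}

The aggregated label can be wrong with positive probability, yet the theorem has no error term. Such mistakes only move the optimal $u$ slightly, and $v$ compares the shortlisted actions exactly wherever $u$ ends up. The proof also shows that the surrogate extends to a convex calibrated surrogate on all of $\R^{2n+1}$.

\section{Dimension Analyses with Other Treatments}

\subsection{Arbitrary Treatments}

The lower bounds of \cite{RA,FFW21} use the linearity of $R(z,p)$ in $p$. With $K$ labels the risk is a polynomial of degree up to $K$, so we need an argument that uses only continuity. Let $\mathbb S^{k-1}$ be the unit sphere in $\R^k$.

\begin{lemma}[Antipodal distributions]\label{lem:BU}
Let $\pi:\mathbb S^{k-1}\to\cP$ be continuous, with $\opt(\pi(x))\cap\opt(\pi(-x))=\emptyset$ for all $x$. Then $d_K(\cP)\ge k$ for every $K$ and every $T$.
\end{lemma}

\begin{theorem}\label{thm:lower}
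For every loss there is $\eta_0>0$ such that $d_K(\Delta_\eta)\ge\mu$ for all $\eta\in[0,\eta_0]$, all $K$ and all $T$.
\end{theorem}

By Lemma~\ref{lem:facts}(a), every bound derived from the criterion of \cite{RA} therefore survives any amount of label aggregation. This includes the bounds for the 0-1 and ranking losses in \cite{RA} and for the $F_1$ loss in \cite{Z1}. Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} with Lemma~\ref{lem:facts}(b,c) answers our question.

\begin{corollary}[Number of Outputs]\label{cor:main}
Fix any loss with $\mu\ge1$ and any invertible $T$. For each $\eta\in(0,\eta_0]$ and all sufficiently large $K$,
\[
\mu\le d_K(\Delta_\eta)\le2\mu+1\qquad\text{and}\qquad \mu\le d_K(\Delta)\le2\bar\mu+1.
\]
Moreover, $\bar\mu=\mu$ for almost every loss.
\end{corollary}

As a function of $\mu$, the upper bound is optimal up to the additive one.

\begin{theorem}\label{thm:sharp}
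For every $k\ge1$ there is a loss with $\mu=\bar\mu=k$ such that $d_K(\Delta)\ge2k$ for all $K$ and all $T$.
\end{theorem}

\subsection{Label Separation Alone}

The next result shows that the labels must sometimes be used jointly.

\begin{theorem}\label{thm:sep}
For all large $M$ there is a loss with $M$ classes, $M+1$ actions and $\mu=\bar\mu=1$ that has the following property. For every $K$ and $T$, any convex surrogate of the form \eqref{eq:sep} that is calibrated on $\Delta$ has at least $(\frac12-o(1))\log_2M$ outputs.
\end{theorem}

For the same loss, Corollary~\ref{cor:main} gives three outputs. The case $K=1$, $T=I$ shows that the convex calibration dimension with one label is not bounded by any function of $\bar\mu$.

\subsection{Analysis of the Conditions}

\paragraph{Noise rate}
Consider symmetric noise of rate $\epsilon<1-1/M$, and put $a:=1-\epsilon M/(M-1)$. Then $T^{-1}=a^{-1}\big(I-(1-a)\one\one^\top/M\big)$, so $L_T\le2/a$. Noise multiplies the requirement \eqref{eq:K} by $O(a^{-2})$ and leaves the number of outputs unchanged.

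\paragraph{Size of the saving}
Let the classes and the actions be the vertices of a tree, and let the loss be the normalized path length. The loss vectors have affine dimension $M-1$, which is the general upper bound of \cite{RA}. A distribution with full support has either one median or two adjacent medians, so $\mu=1$. With enough labels, three outputs thus suffice on $\Delta_\eta$, $\eta>0$, for every tree and every invertible $T$.

\paragraph{Ties on the boundary}
When $\bar\mu>\mu$, our bounds on the closed simplex need not match. In that case $2\mu+1$ outputs still give arbitrarily small regret on all of $\Delta$. Indeed, the smoothed loss $\ell'_t:=(1-\varepsilon)\ell_t+\varepsilon\ip{\ell_t}{\one/M}\one$ has optimal set $\opt((1-\varepsilon)p+\varepsilon\one/M)$ at $p$. Hence $\bar\mu(\ell')\le\mu(\ell)$, and Theorem~\ref{thm:upper} applies to $\ell'$ with $n=\mu(\ell)$. The optimal actions of $\ell'$ have $\ell$-regret at most $\varepsilon/(1-\varepsilon)$.

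\section{Conclusions}

With enough independent labels per instance, a convex calibrated surrogate needs between $\mu$ and $2\mu+1$ outputs, apart from degenerate ties on the boundary of the simplex. The upper bound comes from using label aggregation and label separation together. Our results concern dimension, and we make no claim that the surrogate is well conditioned or efficient to construct. We have not characterized $d_K$ for a fixed small $K$, including $K=1$. We also leave open whether $K$ must grow with $m$ and $1/\gamma$, and whether $\bar\mu$ can be replaced by $O(\mu)$ on the closed simplex.

\appendix

\section{Proof Sketch of the Core Theorem}

We outline the proof of Theorem~\ref{thm:upper}.

\paragraph{Step 1: Aggregate into a chain.}
Nested affine spaces of dimension at most $n$ can grow at most $n$ times. An empirical space that does not grow over an interval of length $2\beta$ must equal one of the true spaces $F_s(p)$.

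\paragraph{Step 2: Put the chains in general position.}
A chain whose least element has dimension $j$ spans a simplex of codimension at least $j+1$ in $\R^{n+1}$. When simplices with distinct least elements cross at a point, a generic code makes their codimensions sum to at most $n+1$. So each shortlist contains at most $n+1$ affinely independent loss vectors.

\paragraph{Step 3: Compare with separate labels.}
A large $\Lambda$ makes \eqref{eq:loss} convex and keeps all optimal actions on the shortlist. The optimal $v$ equals $\Phi(u)p$, which ranks that shortlist exactly.

\section{Full Proofs}

\subsection{Proof of Lemma \ref{lem:facts}}

\begin{proof}
For $p\in\Delta$, write $S:=\supp p$ and $\kappa(p):=\dim\aff\{\ell_t|_S:t\in\opt(p)\}$.

(a) The space $V_t(p)$ consists of the vectors supported on $S$ that are orthogonal to $\one$ and to $\ell_s-\ell_t$ for all $s\in\opt(p)$. These differences are orthogonal to $p$, while $\one$ is not. Thus $\dim V_t(p)=|S|-1-\kappa(p)$, and the bound at $p$ equals $\kappa(p)$. For $p$ with full support, $\kappa(p)=\dim F_0(p)$. It remains to show that $\kappa(p)\le\mu$ for every $p$.

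Consider the nonempty polyhedron of pairs $(w,a)\in\R^S\times\R$ with
\[
a-\ip{\ell_t|_S}{w}\le\sum_{y\notin S}\ell_t(y)\qquad\text{for all }t\in\opt(p).
\]
Its constraint matrix has rank $\kappa(p)+1$. At a point $(w,a)$ of a minimal face, the tight constraints have that same rank. Let $A$ be the set of their actions, and extend $w$ by ones outside $S$. For small $\varepsilon>0$, the vector $p+\varepsilon w$ is positive and $\opt(p+\varepsilon w)=A$. Normalizing it gives $\mu\ge\dim\aff\{\ell_t:t\in A\}\ge\kappa(p)$.

(b) For almost every matrix and every $S$, any collection of at most $|S|+1$ of the vectors $\ell_t|_S$ is affinely independent. The vectors $\ell_t|_S$ with $t\in\opt(p)$ lie in a hyperplane of $\R^S$. So there are at most $|S|$ of them, and they are affinely independent. Hence $\dim F_0(p)\le|\opt(p)|-1=\kappa(p)\le\mu$.

(c) Otherwise there are $p_j\in\cP$ with $\dim F_{1/j}(p_j)>n$. Along a subsequence, $p_j\to p\in\cP$, and the same $n+2$ actions with affinely independent loss vectors have regret at most $1/j$ at $p_j$. All of them are optimal at $p$, a contradiction.
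\end{proof}

\subsection{Proof of Lemma \ref{lem:vote}}

\begin{proof}
For each $t$, the variables $\ip{\ell_t}{b_{\ny_k}}$ are i.i.d., lie in $[-L_T,L_T]$ and have mean $\ip{\ell_t}{p}$. By Hoeffding's inequality and a union bound, $|\ip{\ell_t}{\hat p-p}|\le\beta/2$ holds for all $t$ with the stated probability. On this event, $|\reg_t(\hat p)-\reg_t(p)|\le\beta$ for all $t$, so
\[
\hat F_i\subseteq F_{(2i+1)\beta}(p)\subseteq\hat F_{i+1}\qquad\text{for all }i\ge0.
\]
In particular, $\hat F_0\subseteq\dots\subseteq\hat F_{n+1}\subseteq F_\gamma(p)$. These $n+2$ spaces have dimensions in $\{0,\dots,n\}$, so $\hat F_i=\hat F_{i+1}$ for some $i\le n$. For the least such $i$, we get $F^\bullet=F_{(2i+1)\beta}(p)\in c(p)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:code}}

\begin{proof}
Consider chains $c_1,\dots,c_h$, where $h\le n+2$, with distinct least elements $E_i:=\min c_i$. Call this family \emph{heavy} if $\sum_i(\dim E_i+1)\ge n+2$. Say that a code $z=(z_F)_{F\in\cF}$ \emph{realizes} the family if the linear system
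\begin{equation}\label{eq:system}
\sum_{F\in c_i}\lambda_{i,F}=1,\qquad\sum_{F\in c_i}\lambda_{i,F}\,z_F=u\qquad(i=1,\dots,h)
\end{equation}
has a real solution $(u,\lambda)$ with $\lambda_{i,E_i}\ne0$ for every $i$. Codes form a space of dimension $N:=(n+1)|\cF|$.

\paragraph{Step 1: Almost no code realizes a heavy family.}
Fix a heavy family, ordered so that $\dim E_i$ is nonincreasing. A solution as above gives
\[
z_{E_i}=\frac{u-\sum_{F\in c_i\setminus\{E_i\}}\lambda_{i,F}\,z_F}{1-\sum_{F\in c_i\setminus\{E_i\}}\lambda_{i,F}}.
\]
Every $F$ on the right has larger dimension than $E_i$. It is therefore either some $E_j$ with $j<i$, or none of $E_1,\dots,E_h$. Solving in order expresses the whole code as a smooth function, on an open set, of three groups of parameters: the point $u$, the points $z_F$ with $F\notin\{E_1,\dots,E_h\}$, and the weights $\lambda_{i,F}$ with $F\ne E_i$. Since $|c_i|-1\le n-\dim E_i$, the number of parameters is at most
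\[
(n+1)+\big(N-h(n+1)\big)+\sum_i(n-\dim E_i)=N+n+1-\sum_i(\dim E_i+1)\le N-1.
\]
So the codes that realize the family form a null set in $\R^N$.

\paragraph{Step 2: Choose a code with small integer entries.}
Whether $z$ realizes a family depends only on which minors of the augmented matrix of \eqref{eq:system} vanish at $z$. Indeed, these minors determine the ranks of all submatrices, and hence whether the system is solvable. If it is, an unknown vanishes on the whole solution set exactly when deleting its column leaves a solvable system with a solution set of the same dimension. This is again a rank condition. Finally, if no $\lambda_{i,E_i}$ vanishes on the whole solution set, then some solution makes all of them nonzero, because a real affine space is not a finite union of proper affine subspaces.

Let $\Pi(z)$ be the product, over all heavy families, of all those minors that are not identically zero as polynomials in $z$. The same minors vanish at every point of $\{\Pi\ne0\}$, and this set has full measure. By Step 1, no point of it realizes a heavy family.

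A chain is specified by a sequence of $n+1$ actions and a subset of $\{0,\dots,n\}$, its member of dimension $j$ being spanned by the first $j+1$ loss vectors. So there are at most $(2m)^{n+1}$ chains and $m^{O(n^2)}$ heavy families. Each augmented matrix has $O(n^2)$ rows and columns, and its entries are $0$, $\pm1$ or coordinates of $z$. Hence $\deg\Pi\le B$ for a positive integer $B=m^{O(n^2)}$. A nonzero polynomial of degree at most $B$ cannot vanish on all of $\{0,\dots,B\}^N$. Fix a code in this grid with $\Pi(z)\ne0$.

\paragraph{Step 3: Exclude common points.}
Let $A$ consist of $n+2$ actions with affinely independent loss vectors, and suppose that $u\in\bigcap_{t\in A}U_t$. For each $t\in A$, write $u$ as a convex combination over a chain whose least element contains $\ell_t$, and delete the members with weight zero. The new least element still contains $\ell_t$. Keep one chain for each distinct least element. These least elements $E_i$ cover the $n+2$ vectors, and $E_i$ contains at most $\dim E_i+1$ of them. The family is therefore heavy and realized, a contradiction. Thus $\bigcap_{t\in A}U_t=\emptyset$.

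\paragraph{Step 4: Bound the separation.}
For such an $A$, fix any chains $c_t$ with $\ell_t\in\min c_t$. Consider the linear program that minimizes $s$ over $s$, $u$ and probability vectors $\lambda_t$ on $c_t$, subject to
\[
\Big\|u-\sum_{F\in c_t}\lambda_{t,F}\,z_F\Big\|_\infty\le s\qquad\text{for all }t\in A.
\]
Its feasible set contains no line, so the optimum is attained at a vertex. The optimum is positive by Step 3. There are at most $D:=(n+2)^2$ variables, and all coefficients are integers of absolute value at most $B$. By Cramer's rule, the optimum is at least $\delta:=1/(D!\,B^D)$. Hence no $u$ has $\dist_\infty(u,U_t)<\delta$ for all $t\in A$. Finally, $\log(B/\delta)=O(n^4\log m)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Choose $c_0$ so that \eqref{eq:K} implies $K\ge8L_T^2\beta^{-2}\log(8mB/\delta)$. The failure probability in Lemma~\ref{lem:vote} is then at most $\delta/(4B)$.

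\paragraph{Step 1: Convexity.}
Fix a label $y$ and put $a(u):=\Phi(u)b_y$. The second derivative of $\|v-a(u)\|_2^2$ in a direction $(\xi,\zeta)$ is
\[
2\|\zeta-Da(u)\xi\|_2^2-2\ip{v-a(u)}{D^2a(u)[\xi,\xi]}\ \ge\ \|\zeta\|_2^2-c_1\|\xi\|_2^2
\]
on $\cC$, for a finite $c_1$ that does not depend on $y$ or $\Lambda$. Here we used $2\|\zeta-x\|_2^2\ge\|\zeta\|_2^2-2\|x\|_2^2$, the smoothness of $a$ and the compactness of $\cC$. If $2\Lambda\ge c_1+1$, the Hessian of \eqref{eq:loss} is at least the identity for every tuple of labels. So $R(\cdot,p)$ has a unique minimizer $z^*(p)=(u^*,v^*)$. Since $R$ is continuous and $\cC$ is compact, $z^*$ is continuous in $p$.

\paragraph{Step 2: The shortlist contains all optimal actions.}
Fix $p\in\cP$ and let $\bar u:=\E\,z_{F^\bullet}$. Since $\E\,b_{\ny_k}=p$, the bias--variance decomposition gives
\[
R((u,v),p)=\Lambda\|u-\bar u\|_2^2+\|v-\Phi(u)p\|_2^2+\E\|\Phi(u)(b_{\ny_1}-p)\|_2^2+\Lambda\,\E\|z_{F^\bullet}-\bar u\|_2^2.
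\]
Only the second term depends on $v$, so
\begin{equation}\label{eq:v}
v^*=\Phi(u^*)p.
\end{equation}
The last term is constant. The third lies in $[0,c_2]$ for a finite $c_2$ that does not depend on $u$, $p$ or $\Lambda$. Comparing with the point $(\bar u,\Phi(\bar u)p)\in\cC$ gives $\Lambda\|u^*-\bar u\|_2^2\le c_2$. For $\Lambda\ge16c_2/\delta^2$, we get $\|u^*-\bar u\|_\infty\le\delta/4$.

Replace $F^\bullet$ by $F_0(p)$ on the event $F^\bullet\notin c(p)$. This moves the mean $\bar u$ by at most $B\cdot\delta/(4B)=\delta/4$ in the maximum norm, to a point of $\conv\{z_F:F\in c(p)\}$. For each $t\in\opt(p)$, that point belongs to $U_t$, because $\ell_t\in F_0(p)=\min c(p)$. Hence $\dist_\infty(u^*,U_t)\le\delta/2$, and
\begin{equation}\label{eq:list}
\opt(p)\subseteq A(u^*).
\end{equation}

\paragraph{Step 3: The minimizer determines the optimal actions.}
Suppose that $p,p'\in\cP$ have the same minimizer $(u,v)$, and let $x:=p-p'$. By \eqref{eq:v}, $GH(u)x=0$. Since $H(u)x\in W(u)$ and $G$ is injective there, $H(u)x=0$. Therefore
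\[
0=x^\top H(u)x=\sum_{s,t}\chi_s(u)\chi_t(u)\ip{\ell_s-\ell_t}{x}^2.
\]
So $p$ and $p'$ give the same risk differences on $A(u)$, and have the same best actions in $A(u)$. By \eqref{eq:list}, $\opt(p)=\opt(p')$.

\paragraph{Step 4: Decoding.}
The sets $Z_t:=\{z^*(p):p\in\cP,\ t\in\opt(p)\}$ are compact. Let $\pred(z)$ be the first $t$ for which $Z_t$ is nearest to $z$, ignoring empty sets. By Step 3, for $p\in\cP$ we have $z^*(p)\in Z_t$ if and only if $t\in\opt(p)$. Hence $\pred(z)\in\opt(p)$ on a neighborhood of $z^*(p)$. Outside this neighborhood, strong convexity bounds $R(z,p)-R^*(p)$ away from zero. This proves calibration.

To extend the surrogate to $\R^{2n+1}$, replace $\psi(z;\cdot)$ by $\inf_{w\in\cC}\{\psi(w;\cdot)+c_3\|z-w\|_2\}$, where $c_3$ is a Lipschitz constant of $\psi$ on $\cC$. This function is convex and nonnegative, and agrees with $\psi$ on $\cC$. By Step 2, $z^*(p)$ is interior to $\cC$. By convexity, the positive gap on a small sphere around $z^*(p)$ persists outside that sphere, so the same decoder works.
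\end{proof}

\subsection{Proof of Lemma \ref{lem:BU}}

\begin{proof}
Suppose that a surrogate with $d\le k-1$ outputs is calibrated on $\cP$. We do not assume that its infima are attained.

The probability of each of the finitely many label tuples is continuous in $p$, and $\psi\ge0$. So whenever $p_j\to p$, there are $\varepsilon_j\to0$ such that, for large $j$,
\begin{equation}\label{eq:cont}
R(z,p)\le(1+\varepsilon_j)R(z,p_j)\qquad\text{for all }z\in\cC.
\end{equation}
Thus $R^*$ is lower semicontinuous. It is also an infimum of continuous functions, so it is continuous.

For each $j$, the open sets $\{x:R(z,\pi(x))<R^*(\pi(x))+1/j\}$, indexed by $z\in\cC$, cover the sphere. Take a finite subcover and average the corresponding points $z$ with a subordinate partition of unity. By convexity, this gives a continuous map $f_j:\mathbb S^{k-1}\to\cC$ with
\[
R(f_j(x),\pi(x))\le R^*(\pi(x))+1/j\qquad\text{for all }x.
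\]
The Borsuk--Ulam theorem \cite{Mat} states that every continuous map $\mathbb S^{k-1}\to\R^{k-1}$ identifies two antipodal points. So there is $x_j$ with $f_j(x_j)=f_j(-x_j)=:z_j$. Pass to a subsequence on which $x_j\to x$ and $\pred(z_j)$ is a fixed action $t$. By \eqref{eq:cont} and the continuity of $R^*$, the sequence $z_j$ is minimizing both for $R(\cdot,\pi(x))$ and for $R(\cdot,\pi(-x))$. Calibration gives $t\in\opt(\pi(x))\cap\opt(\pi(-x))$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
Take $p$ with full support and $\dim F_0(p)=\mu$, and let $\eta_0:=\frac12\min_yp_y$. Let $W$ be the $\mu$-dimensional span of the vectors $\ell_s-\ell_t$ with $s,t\in\opt(p)$. For unit vectors $x\in W$, define
\[
\pi(x):=\frac{p+\varepsilon x}{1+\varepsilon\ip{\one}{x}}.
\]
For a sufficiently small $\varepsilon>0$ and all such $x$, we have $\pi(x)\in\Delta_{\eta_0}$, and $\opt(\pi(x))$ is the set of minimizers of $t\mapsto\ip{\ell_t}{x}$ over $\opt(p)$. This function is not constant on $\opt(p)$, because $0\ne x\in W$. Its minimizers and maximizers are therefore disjoint, and Lemma~\ref{lem:BU} applies with $k=\mu$.
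\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Let $M=2k+1$ and $\theta\in(\frac1{k+1},\frac1k)$. Take the 0-1 loss $\ell_i=\one-e_i$ for $i\in[M]$, together with an abstention $\ell_\bot=(1-\theta)\one$. A class $i$ can be optimal only if $p_i\ge\theta$, and at most $k$ classes satisfy this. So $|\opt(p)|\le k+1$ and $\bar\mu\le k$. If $p_1=\dots=p_k=\theta$ and the remaining mass is spread evenly, then $\opt(p)=\{1,\dots,k,\bot\}$. The vectors $\ell_i-\ell_\bot=\theta\one-e_i$, $i\le k$, are linearly independent. Hence $\mu=\bar\mu=k$.

Identify $\mathbb S^{2k-1}$ with the unit vectors $x\in\R^{2k+1}$ orthogonal to $\one$. Subtract the median coordinate of $x$ from every coordinate, and let $x^+$ and $x^-$ be the positive and negative parts of the result. These depend continuously on $x$ and are exchanged by $x\mapsto-x$. They have disjoint supports of size at most $k$, and are not both zero. With $s:=\max(\|x^+\|_1,\|x^-\|_1)$, define
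\[
\pi(x):=\frac{x^+}{s}+\Big(1-\frac{\|x^+\|_1}{s}\Big)\frac{\one}{2k+1}.
\]
To compare $x$ with $-x$, assume by symmetry that $\|x^+\|_1=s$. Then $\pi(x)$ is supported on $\supp x^+$ and has a coordinate of at least $1/k>\theta$, so $\opt(\pi(x))\subseteq\supp x^+$. Under $\pi(-x)$, each class in $\supp x^+$ has probability at most $1/(2k+1)<\theta$ and is not optimal. Lemma~\ref{lem:BU} gives $d_K(\Delta)\ge2k$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sep}}

\begin{proof}
Let $k:=\lfloor\log_2M-3\log_2\log_2M\rfloor$.

\paragraph{Step 1: Construct the loss.}
In a uniformly random tournament on $[M]$, the probability that some set of $k$ vertices is not entirely beaten by one outside vertex is at most $M^k(1-2^{-k})^{M-k}$. This is less than one for large $M$. So we can fix a tournament in which every set of at most $k$ vertices is entirely beaten by an outside vertex \cite{Erd}. The actions are $\bot$ and the classes, with $\ell_\bot:=0$ and
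\[
\ell_i(j):=\begin{cases}-1&\text{if }j=i,\\ 1/M&\text{if $i$ beats $j$},\\ 2M&\text{if $j$ beats $i$}.\end{cases}
\]
Rescaling all entries into $[0,1]$ by one increasing affine map changes no optimal set and no dimension.

If $\ip{\ell_j}{p}\le0$, then $p_j>0$. If $i$ beats $j$ and both have risk at most zero, then $p_j\ge2Mp_i\ge2p_j$, which is impossible. So $|\opt(p)|\le2$ for all $p$. The action $\bot$ is uniquely optimal at the uniform distribution, and $i$ is uniquely optimal near $e_i$. Hence a tie occurs at some distribution with full support, and $\mu=\bar\mu=1$.

\paragraph{Step 2: Find an affine space on which $\bot$ is optimal.}
Suppose that a surrogate of the form \eqref{eq:sep} with $d$ outputs is calibrated on $\Delta$. Its risk is $R(z,p)=\sum_yp_y\psi_y(z)$, where $\psi_y:=\sum_{y'}T_{y,y'}\varphi(\cdot,y')$ is convex and nonnegative on $\cC$. Extend each $\psi_y$ by $+\infty$ outside $\cC$.

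For proper convex functions whose domains have a common relative interior point, the conjugate of the sum is the infimal convolution of the conjugates, and the infimum is attained \cite[Theorem 16.4]{Roc}. Applying this at the origin gives $g_1,\dots,g_M\in\R^d$ with
\[
\sum_yg_y=0,\qquad\sum_y\inf_z\big(\psi_y(z)-\ip{g_y}{z}\big)=\inf_z\sum_y\psi_y(z).
\]
A minimizing sequence for the uniform distribution is therefore minimizing for each function $\psi_y-\ip{g_y}{\cdot}$. Consequently, it is minimizing for $R(\cdot,q)$ whenever $q\in\Delta$ and $\sum_yq_yg_y=0$. By calibration at the uniform distribution, the sequence is eventually decoded as $\bot$. By calibration at $q$, we get $\bot\in\opt(q)$ for every such $q$.

\paragraph{Step 3: Find a sparse point in this space.}
Suppose that $2d+2\le k$, and put $a_y:=(1,g_y)\in\R^{d+1}$. Choose $J\subseteq[M]$ so that $(a_y)_{y\in J}$ is a basis of $\operatorname{span}\{a_y\}$ of maximum volume. By Cramer's rule, every $a_i$ has coefficients in $[-1,1]$ in this basis. By Carath\'eodory's theorem for cones,
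\[
\sum_{y\notin J}a_y=\sum_{y\in J'}w_ya_y
\]
for some $J'\subseteq[M]\setminus J$ with $|J'|\le d+1$ and some $w_y\ge0$. Since $|J\cup J'|\le k$, some class $i\notin J\cup J'$ beats all of $J\cup J'$. Write $a_i=\sum_{y\in J}\alpha_ya_y$ with $|\alpha_y|\le1$, and define
\[
q:=\frac1M\Big(e_i+\sum_{y\in J}(1-\alpha_y)e_y+\sum_{y\in J'}w_ye_y\Big).
\]
Then $q\ge0$ and $\sum_yq_ya_y=\frac1M\sum_ya_y=(1,0)$. So $q\in\Delta$, and Step 2 gives $\bot\in\opt(q)$. However,
\[
\ip{\ell_i}{q}=-\frac1M+\frac1M\Big(1-\frac1M\Big)<0=\ip{\ell_\bot}{q},
\]
a contradiction. Hence $2d+2>k$, so $d\ge(\frac12-o(1))\log_2M$.
\end{proof}

\end{document}
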